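# Ascension Restores Contraction: Minimax-Optimal Learning of Stationary Equilibria in Linear Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-play in discounted two-player zero-sum stochastic games with linear transitions and rewards. We give a polynomial-time algorithm that finds a stationary $\varepsilon$-Nash equilibrium from $\tilde O(d^2H^3/\varepsilon^2+d^7H^4/\varepsilon)$ transitions, where $d$ is the feature dimension and $H=1/(1-\gamma)$. It needs neither a simulator nor a coverage assumption, and we prove that its leading term is optimal up to logarithms. The main idea is that diverting uncertain transitions to an artificial absorbing state makes least-squares value iteration contract in the supremum norm, at a cumulative cost that is polylogarithmic in the number of episodes. For finite-horizon games, the algorithm saves a factor $dH$ in the leading term over the best efficient method we know of. The same idea gives $\tilde O(\sqrt T)$ regret against an arbitrary opponent in undiscounted linear games.

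## 1 Introduction

Shapley (1953) solved discounted zero-sum stochastic games by showing that their dynamic-programming operator is a contraction, whose fixed point yields stationary optimal strategies. Replacing the expectations in that operator by least-squares predictions can destroy this property (Gordon, 1995; Tsitsiklis and Van Roy, 1996). Even with a single player, computing optimistic fixed points is a recognized obstacle to efficient exploration with stationary policies (Wei et al., 2021; Vial et al., 2022; Chen, Jain and Luo, 2022). Accordingly, the theory of exploration in linear games has concentrated on finite horizons. There, Xie et al. (2020) find an $\varepsilon$-equilibrium in $\tilde O(d^3H^4/\varepsilon^2)$ episodes. Jin et al. (2022) and Huang et al. (2022) save a factor $d$ with methods that have no known efficient implementation. Near-optimal rates are available for the different model of linear mixture games (Chen, Zhou and Gu, 2022), and for offline data with good coverage (Xiong et al., 2023). For discounted games with features, Jia et al. (2019) require alternating moves and a simulator. To our knowledge, the minimax sample complexity of exploration in linear games has remained open. We determine it for discounted games at small $\varepsilon$, and attain it efficiently with stationary strategies.

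Our learner controls both players for $K$ episodes of geometric length and announces a pair of stationary strategies before each one. The duality gaps of these pairs sum to $\tilde O(dH\sqrt K+d^7H^3)$, whatever the numbers of states and actions. This gives an $\varepsilon$-equilibrium after $\tilde O(d^2H^3/\varepsilon^2)$ transitions to leading order, and we show that a simulator would not allow a better rate. A reduction gives $\tilde O(d^2H^3/\varepsilon^2)$ episodes, again to leading order, in the model of Xie et al. As an application of the technique, we also treat undiscounted games without resets, in which the opponent is not under the learner's control.

The technique comes from Moulin, Neu and Viano (2025), who build on the Rmax algorithm (Brafman and Tennenholtz, 2002) and on Cassel and Rosenberg (2024). In their linear MDPs, the process *ascends* to a state of maximal return with a probability that increases with the uncertainty. This keeps value estimates bounded, at a cost that is only quadratic in the uncertainty. We observe that ascension also controls *differences* of value estimates. When two backups are subtracted, the bonus and the payoff after ascension cancel, but the probability of not ascending remains as a factor. A quadratic ascension probability is enough for this factor to offset the expansion caused by regression, and its cost does not affect a leading term of order $\sqrt K$. We combine this observation with the variance-weighted regression of He et al. (2023) and the self-play rule of Loftin et al. (2021).

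## 2 Preliminaries

We first define the games and their augmented versions, and then the learning problem.

### 2.1 Stochastic games

A game has a countable state space $\mathcal X$ and finite action sets $\mathcal A$ and $\mathcal B$. In state $x$, the maximizer and the minimizer simultaneously choose $a\in\mathcal A$ and $b\in\mathcal B$. We write $z=(x,a,b)$. The maximizer receives $r(z)\in[0,1]$ from the minimizer, and the next state is $x'$ with probability $P(x'|z)$.

We absorb the discount into the kernel: $\sum_{x'}P(x'|z)\le\gamma=1-1/H$, and the episode ends with the remaining probability. All functions of the state or of $z$ count as zero once the episode has ended. We write $Pf(z)=\sum_{x'}P(x'|z)f(x')$ and $\mathbb Vf=P(f^2)-(Pf)^2$.

For a function $Q$ of $z$, let $\operatorname{val}Q(x)$ be the value of the matrix game $Q(x,\cdot,\cdot)$. The map $\operatorname{val}$ is monotone and 1-Lipschitz in the supremum norm. We write $\operatorname{maximin}(Q)$ and $\operatorname{minimax}(Q)$ for stationary strategies that are optimal in each of these matrix games, for the maximizer and the minimizer respectively. The value of the stochastic game satisfies Shapley's equations
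$$Q^\star=r+PV^\star,\qquad V^\star=\operatorname{val}Q^\star,\qquad 0\le Q^\star\le H.$$
Let $V^{\mu,\nu}$ be the expected total reward under the strategies $(\mu,\nu)$. Their *duality gap* is
$$\operatorname{gap}(\mu,\nu;x)=\sup_{\mu'}V^{\mu',\nu}(x)-\inf_{\nu'}V^{\mu,\nu'}(x),$$
where the deviations may depend on the history. A pair with gap at most $\varepsilon$ is an $\varepsilon$-equilibrium at $x$.

### 2.2 Optimistically augmented games

An *ascension function* assigns a probability $p(z)$ to each $z$. With this probability, play is diverted to an absorbing state called heaven. Each player has a separate heaven: the remaining return is $H$ in the maximizer's and $0$ in the minimizer's. The two augmented games have the backups
$$(1-p)(r+PV)+pH\qquad\text{and}\qquad(1-p)(r+PV).$$
If $0\le V\le H$, then $0\le r+PV\le H$. The two backups therefore lie above and below $r+PV$, each within $pH$ of it.

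### 2.3 Self-play in linear games

**Assumption 1 (Linear game).** There are a known feature map $\varphi$ into $\mathbb R^d$ and unknown $\theta,m(x')\in\mathbb R^d$ such that
$$r(z)=\langle\varphi(z),\theta\rangle,\qquad P(x'|z)=\langle\varphi(z),m(x')\rangle.$$
With $Mf=\sum_{x'}m(x')f(x')$, we have $\|\varphi(z)\|_2\le1$, $\|\theta\|_2\le\sqrt d$ and $\|Mf\|_2\le\sqrt d\,\|f\|_\infty$.

Before episode $k$, the learner announces stationary strategies $(\mu_k,\nu_k)$. The environment then picks an initial state $x^k$, possibly adaptively. The learner chooses the actions of both players, not necessarily by the announced strategies, and observes rewards and transitions until the episode ends. Its objective is to minimize $\sum_{k\le K}\operatorname{gap}(\mu_k,\nu_k;x^k)$.

**Further notation.** Suppose the coordinates are partitioned into blocks of size at most $d_0$, with each $\varphi(z)$ supported on one block. One can always take $d_0=d$. We use smaller blocks only for finite-horizon games. The median of three numbers is denoted by $\operatorname{med}$, and $\lesssim$ hides absolute constants.

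## 3 Algorithm

The algorithm, which we call Rmax-Shapley, maintains a bracket $\underline Q\le Q^\star\le\overline Q$. Each end of the bracket is an approximate fixed point of a fitted operator. Throughout, we write
$$\overline V=\operatorname{val}\overline Q,\qquad \underline V=\operatorname{val}\underline Q,\qquad \Gamma=\overline Q-\underline Q,\qquad \Delta=\overline V-\underline V.$$

### 3.1 Overview

**Fitted Shapley iteration.** Let $\hat\theta$ and $\widehat M$ be regression estimates with uncertainty function $u(z)$, and let $(\underline Q^\circ,\overline Q^\circ)$ be the previous bracket. Given $Q$, put $w=\hat\theta+\widehat M\operatorname{val}Q$ and define
$$
\begin{aligned}
\overline{\mathcal T}Q&=\operatorname{med}\Big(\underline Q^\circ,\ (1-p)\big(\langle\varphi,w\rangle+\alpha u\big)+pH,\ \overline Q^\circ\Big),\\
\underline{\mathcal T}Q&=\operatorname{med}\Big(\underline Q^\circ,\ (1-p)\big(\langle\varphi,w\rangle-\alpha u\big),\ \overline Q^\circ\Big).
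\end{aligned}\tag{1}
$$
We iterate the two operators separately to obtain the new bracket.

**Bonus and ascension.** The bonus $\alpha u$ keeps $Q^\star$ inside the bracket. The ascension function
$$p=\min\{1,\beta^2u^2\}\tag{2}$$
makes the iteration converge. The parameter $\beta$ pays for a covering argument and is much larger than $\alpha$, but it will appear only in the lower-order term.

**Exploring and announcing.** Each player explores with its optimal strategy for the end of the bracket that favors it. It announces its optimal strategy for the other end.

### 3.2 Technical details

**Estimation.** Number the steps consecutively across episodes. Step $j$ has the triple $z_j$, the feature $\varphi_j=\varphi(z_j)$, the successor $x_j'$ and a weight $\sigma_j^{-2}$. Let
$$\Lambda_t=\frac{I}{dH^2}+\sum_{j\le t}\frac{\varphi_j\varphi_j^\top}{\sigma_j^2}.$$
Episodes are grouped into epochs. An epoch that starts after $t$ steps uses $\Lambda=\Lambda_t$ and
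$$u=\|\varphi\|_{\Lambda^{-1}},\qquad \hat\theta=\Lambda^{-1}\sum_{j\le t}\frac{\varphi_j\,r(z_j)}{\sigma_j^2},\qquad \widehat Mf=\Lambda^{-1}\sum_{j\le t}\frac{\varphi_j\,f(x_j')}{\sigma_j^2}.$$

**Weights.** Once the bracket of the epoch has been computed, we define
$$\sigma^2=|\hat v|+2H+\beta^2\big(H\Gamma+H^{3/2}u\big),\qquad \hat v=\big\langle\varphi,\widehat M(\overline V^2)\big\rangle-\overline Q^2.\tag{3}$$
Each step $j$ of the epoch receives $\sigma_j=\sigma(z_j)$.

**Parameters.** For $\delta\in(0,1)$, let $\ell=\log(10dHK/\delta)$, $L=\lceil3H\ell\rceil$ and $T=KL$. For a sufficiently large absolute constant $C$, set
$$\alpha=C\sqrt{d_0\ell},\qquad \beta=Cd^{3/2}\ell,\qquad \zeta=\frac1{\beta^2T},\qquad n=1+\lceil2H\log(H/\zeta)\rceil.$$

> **Algorithm 1: Rmax-Shapley**
>
> Initialize $\underline Q=0$ and $\overline Q=H$. For $k=1,\dots,K$, with $t$ the number of steps so far:
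>
> 1. If $k=1$ or $\det\Lambda_t>2\det\Lambda$, start a new epoch:
>    - Recompute $\Lambda,u,\hat\theta,\widehat M,p$, and set $(\underline Q^\circ,\overline Q^\circ)=(\underline Q,\overline Q)$.
>    - Set $\overline Q=\overline{\mathcal T}^{\,n}\overline Q^\circ$ and $\underline Q=\underline{\mathcal T}^{\,n}\underline Q^\circ$.
>    - Define $\sigma$ by (3).
> 2. Announce $\mu_k=\operatorname{maximin}(\underline Q)$ and $\nu_k=\operatorname{minimax}(\overline Q)$.
> 3. Play the episode, drawing $a$ from $\operatorname{maximin}(\overline Q)$ and $b$ independently from $\operatorname{minimax}(\underline Q)$. Store each step with its weight.

### 3.3 Discussion

**Computational and storage complexity.** With high probability there are at most $T$ steps. Since $\sigma_j^2\ge2H$, we then have $\det\Lambda_t/\det\Lambda_0\le(1+HT)^d$, so the number of epochs is at most
$$D=4d\log(1+HT)=O(d\ell).$$
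A bracket, and hence an announced pair of strategies, is described by two vectors and one matrix per epoch. One application of (1) requires $\operatorname{val}Q$ only at the stored successor states. The whole run thus solves $O(DnT)=\tilde O(dH^2K)$ matrix games of size $|\mathcal A|\times|\mathcal B|$. Its running time is polynomial and does not depend on $|\mathcal X|$.

**Relation with existing algorithms.** The upper backup in (1) has the form used by Moulin et al. (2025), with (2) in place of their sigmoid. Zanette et al. (2020) used a related interpolation with a default value. Moulin et al. avoid fixed points by making regularized updates, which they analyze under the occupancy measure of a fixed comparator. In a game, that measure changes with the opponent's strategy.

Nested brackets, rare updates, and the separation of $V^\star$ from $V-V^\star$ in a variance-weighted regression follow the single-agent, finite-horizon work of He et al. (2023); see also Agarwal et al. (2023). Including the uncertainty in the weights is due to Zhou and Gu (2022). Steps 2 and 3 are the rule that Loftin et al. (2021) proposed for tabular games. The new ingredient is Lemma 2, which lets these tools produce stationary strategies.

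## 4 Main Result and Analysis

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies $\operatorname{gap}(\mu_k,\nu_k;x)\le\Delta_k(x)+2H\zeta$ for all $k$ and $x$, where $\Delta_k$ is the function $\Delta$ in episode $k$. Moreover,
$$\sum_{k=1}^K\big(\Delta_k(x^k)+2H\zeta\big)\lesssim \ell H\sqrt{d\,d_0K}+\ell^5d^7H^3.$$

The learner can evaluate $\Delta_k$. If the initial state is fixed, it can therefore return the pair with the smallest $\Delta_k(x^k)$.

**Corollary 1.** For a fixed initial state, with probability at least $1-\delta$, the algorithm returns a stationary $\varepsilon$-equilibrium after
$$\tilde O\Big(\frac{d^2H^2}{\varepsilon^2}+\frac{d^7H^3}{\varepsilon}\Big)\text{ episodes},\quad\text{that is,}\quad\tilde O\Big(\frac{d^2H^3}{\varepsilon^2}+\frac{d^7H^4}{\varepsilon}\Big)\text{ transitions}.$$

The first term dominates when $\varepsilon\le1/(d^5H)$. The next result, proved in Appendix C, shows that it cannot be improved.

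**Theorem 2.** Let $d\ge4$, $H\ge4$ and $\varepsilon\le H/72$. Consider a learner that outputs a stationary pair after observing, in every game, at most $10^{-6}d^2H^3/\varepsilon^2$ transitions in expectation. Even if it may query any $z$, there is a game satisfying Assumption 1 in which its gap exceeds $\varepsilon$ with probability at least $1/7$.

Finite-horizon games reduce to our setting with dimension $dH$ and blocks of size $d$ (Appendix A.6).

**Corollary 2.** Consider an $H$-stage game with a fixed initial state, in which each stage has its own reward and transition probabilities, linear as in Assumption 1. With probability at least $1-\delta$, a Markov $\varepsilon$-equilibrium can be found in polynomial time from $\tilde O(d^2H^3/\varepsilon^2+d^7H^{10}/\varepsilon)$ episodes.

The rest of this section gives the steps of the proof of Theorem 1. Proofs that are omitted here appear in Appendix A.

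### 4.1 Controlling the regression error

Consider all pairs of functions obtained from $(0,H)$ by at most $D$ updates of the form (1)–(2). In each update, allow two arbitrary vectors $w$ of norm at most $dH^2T$, and any $u=\|N\varphi\|_2$ with $\|N\|_{\rm op}\le H\sqrt d$. Let $\mathcal Q$ be the set of members of these pairs. It contains every iterate the algorithm computes from at most $T$ steps. Put $\mathcal V=\{\operatorname{val}Q:Q\in\mathcal Q\}$ and
$$\mathcal F=\Big\{\frac{V-V'}{\kappa}:\ V,V'\in\mathcal V,\ \kappa\ge\max\{\|V-V'\|_\infty,\zeta\}\Big\}\cup\Big\{\frac{V^2}{H^2}:V\in\mathcal V\Big\}.$$

**Lemma 1.** There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which no episode exceeds $L$ steps and the following hold in every epoch, at every $z$.

(a) $|\langle\varphi,\widehat Mf\rangle-Pf|\le\beta u/\sqrt H$ for all $f\in\mathcal F$.

(b) $|\langle\varphi,\hat\theta+\widehat MV\rangle-r-PV|\le\alpha u$ for all $V\in\mathcal V$ such that every step $j$ of the earlier epochs satisfies
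$$\sigma_j^2\ge\max\big\{\mathbb VV^\star(z_j),\ \beta^2\,\mathbb V(V-V^\star)(z_j)\big\}.$$

### 4.2 Ascension restores contraction

**Lemma 2.** On $\mathcal E$, in every epoch, both $\mathcal T=\overline{\mathcal T}$ and $\mathcal T=\underline{\mathcal T}$ satisfy
$$\|\mathcal TQ-\mathcal TQ'\|_\infty\le\Big(1-\frac1{2H}\Big)\max\{\|Q-Q'\|_\infty,\zeta\}\qquad\text{for all }Q,Q'\in\mathcal Q.$$
In particular, the last two iterates of each operator differ by at most $\zeta$.

*Proof.* Let $\kappa$ be the maximum on the right, so that $f=(\operatorname{val}Q-\operatorname{val}Q')/\kappa$ belongs to $\mathcal F$. The median is 1-Lipschitz, and the terms of (1) that do not involve $w$ cancel. By Lemma 1(a),
$$|\mathcal TQ-\mathcal TQ'|\le\kappa(1-p)\,|\langle\varphi,\widehat Mf\rangle|\le\kappa(1-p)\Big(1-\frac1H+\frac{\beta u}{\sqrt H}\Big).$$
This vanishes where $p=1$. Elsewhere, $\beta u/\sqrt H=\sqrt{p/H}\le\frac1{2H}+\frac p2$. With $\vartheta=1-\frac1{2H}\ge\frac12$, the right side is at most $\kappa(1-p)(\vartheta+p/2)\le\kappa\vartheta$.

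By induction, iterates $i$ and $i+1$ differ by at most $\max\{H\vartheta^i,\zeta\}$. This equals $\zeta$ for $i=n-1$. ∎

### 4.3 Validity of the brackets and the weights

Lemma 2 yields Bellman inequalities in which $\overline Q$ is compared with the backup of its own value $\overline V$, and likewise for $\underline Q$.

**Lemma 3.** On $\mathcal E$, the following hold in every epoch.

(a) $\underline Q^\circ\le\underline Q\le Q^\star\le\overline Q\le\overline Q^\circ$.

(b) Both $\overline Q-(r+P\overline V)$ and $(r+P\underline V)-\underline Q$ lie in $[-\zeta,\ 2\alpha u+Hp+\zeta]$.

(c) $\sigma^2\ge\max\{\mathbb VV^\star,\ \beta^2\mathbb V(V-V^\star)\}$ whenever $\underline V\le V\le\overline V$.

(d) $\sigma^2\le s+2\beta^2H^{3/2}u$, where $s=\mathbb VV^\star+4H+2\beta^2H\Gamma$.

The lower bounds in (b) certify the announced strategies.

**Lemma 4.** On $\mathcal E$, we have $\operatorname{gap}(\mu_k,\nu_k;x)\le\Delta_k(x)+2H\zeta$ for all $k$ and $x$.

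### 4.4 Controlling the total variance

In a game, the variances of $V^\star$ along an episode can sum to order $H^3$, because the two players may keep undoing each other's mistakes. The exploring strategies prevent this, up to the width of the bracket. Define
$$c=\min\{H,\ 4\alpha u+2Hp+2\zeta\},\qquad G_k=\mathbb E_k\sum_{i\ge1}c(Z_i).$$
Here $Z_1,Z_2,\dots$ is the trajectory of episode $k$, and $\mathbb E_k$ conditions on the earlier episodes and on $x^k$.

**Lemma 5.** If the conclusions of Lemma 3 hold in episode $k$, then
$$\Delta_k(x^k)\le G_k\qquad\text{and}\qquad\mathbb E_k\sum_{i\le L}s(Z_i)\le7H^2+3\beta^2HL\,G_k.$$

### 4.5 The cost of bonuses and ascension

In sums over steps, each function is the one in force at that step. Let $W=\sum_js(z_j)$.

**Lemma 6.** On $\mathcal E$, we have $\sum_jc(z_j)\lesssim\alpha\sqrt{DW}+\beta^4H^3D$.

### 4.6 Putting everything together

Let $G=\sum_kG_k$. We apply Lemma 7 of Appendix D to the sums of $c\in[0,H]$ and of $s\in[0,3\beta^2H^2]$ over the first $L$ steps of each episode. Later steps contribute at most $H^2\gamma^L\le1/K$ to $G_k$. Together with Lemma 5, this shows that with probability at least $1-\delta$ the event $\mathcal E$ holds and
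$$G\le2\sum_jc(z_j)+2HL\ell+1,\qquad W\le14H^2K+6\beta^2HL\,G+3\beta^2H^2L\ell.$$
Lemma 6 now gives
$$G\lesssim\alpha H\sqrt{DK}+\alpha\beta\sqrt{DHL\,G}+\beta^4H^3D.$$
Solving for $G$ and using $\alpha^2L\lesssim\beta^2H$, we obtain
$$G\lesssim\alpha H\sqrt{DK}+\beta^4H^3D\lesssim\ell H\sqrt{d\,d_0K}+\ell^5d^7H^3.$$
Theorem 1 follows from Lemmas 4 and 5, since $KH\zeta\le1$. ∎

## 5 Application: Undiscounted games against an arbitrary opponent

Lemma 2 used the discount to absorb part of the regression error. If the ascension probability is linear in the uncertainty, no discount is needed.

### 5.1 Setting and motivation

In this section $P$ is a probability kernel satisfying Assumption 1, and the game is played for $T$ steps without resets. The learner controls only the maximizer. The opponent may use any history-dependent strategy, and its action is revealed after each step.

**Assumption 2.** For a known $S\ge1$, there are an unknown $g^\star\in[0,1]$ and an unknown $h:\mathcal X\to[0,S]$ with $\operatorname{val}(r+Ph)\ge g^\star+h$.

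This holds, with $g^\star$ the value of the game, whenever the average-reward Shapley equation has a solution of span at most $S$. The regret is $Tg^\star-\sum_{t\le T}r(z_t)$.

Learning against an arbitrary opponent is the problem for which Rmax was designed. In tabular games, Wei et al. (2017) obtain regret of order $\sqrt T$ under ergodicity and $T^{2/3}$ under a finite diameter. Jafarnia-Jahromi et al. (2021) obtain order $\sqrt T$ in the latter case for Bayesian regret. With linear features and no opponent, Hong and Tewari (2025) efficiently achieve $\tilde O(S\sqrt{d^3T})$ using nonstationary policies. We obtain the same order in games.

### 5.2 Algorithm and regret guarantee

Let $R=S+1$, $\ell'=\log(10dST/\delta)$ and $\beta'=Cd\sqrt{\ell'}$. We use the estimators of Section 3.2 with unit weights and $\Lambda_0=I$. Given a guess $g\in[0,1]$ of the gain, define
$$p=\min\{1,\ T^{-1/2}+2\beta'u\},\qquad \mathcal UV=(1-p)\big(\langle\varphi,\hat\theta+\widehat MV\rangle-g\big)+3Rp.$$
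To *plan* is to iterate $V^{i+1}=\operatorname{med}(0,\operatorname{val}\mathcal UV^i,R)$ from $V^0=R$ for $n'=1+\lceil2\sqrt T\log(RT)\rceil$ steps, and to set $V=V^{n'}$ and $Q=\mathcal UV^{n'-1}$.

> **Algorithm 2**
>
> Set $g=1$ and plan. At each step, in state $x$:
>
> 1. If the determinant of the covariance matrix has more than doubled since the last fit, refit and plan.
> 2. While $V(x)<1$ and $g>0$, replace $g$ by $\max\{0,g-T^{-1/2}\}$ and plan.
> 3. Draw the action from $\operatorname{maximin}(Q)$.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 2 runs in polynomial time. Against any opponent, its regret is $O(\ell'S\sqrt{d^3T})$ with probability at least $1-\delta$.

The proof is in Appendix B.

## 6 Concluding remarks

We end with the limits of these results.

**On the objective.** Theorem 1 concerns the announced strategies, which suffices for computing an equilibrium. It does not bound the duality gaps of the exploring strategies.

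**On arbitrary opponents.** The optimal rate relies on the bracket closing along the observed trajectories. An uncontrolled opponent can keep it open by never using some of its actions. We do not claim that Theorem 3 is optimal in $d$ or $S$.

**On the tightness of the bounds.** Our upper and lower bounds match for $\varepsilon\le1/(d^5H)$, and the rate for larger $\varepsilon$ remains open. The lower bound uses exponentially many actions, so a better dependence on $d$ may be possible for small action sets.

## Appendix A. Omitted proofs from Section 4

For the analysis, we stop the run if an episode has not ended after $L$ steps, and set all later summands to zero. This happens with probability at most $K\gamma^L\le\delta/10$. The stopped run has at most $T$ steps and at most $D$ epochs.

### A.1 Proof of Lemma 1 (regression error)

**A martingale bound.** Let $\xi_j(f)=f(x_j')-Pf(z_j)$, and let $u_j$ be $u(z_j)$ in the epoch of step $j$. For $y\in\mathbb R^d$, define
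$$h_j(y)=\operatorname{med}\big(-u_j,\langle y,\varphi_j\rangle,u_j\big)\big/\sigma_j^2.$$
This quantity is determined before $x_j'$ is drawn, and (3) gives $|h_j(y)|\le\beta^{-2}H^{-3/2}$.

Fix $y$, a function $f$ with $\|f\|_\infty\le H$, and $0<\lambda\le\beta^2/2$. Then $|\lambda h_j(y)\xi_j(f)|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
$$\exp\Big(\lambda\sum_{j\le t}h_j(y)\xi_j(f)-\lambda^2\sum_{j\le t}h_j(y)^2\,\mathbb Vf(z_j)\Big)$$
is a supermartingale.

Let $\mathcal Y$ be a fixed symmetric subset of the ball of radius $H\sqrt d$, and let $\mathcal G$ be a fixed family of functions bounded by $H$. We apply Ville's inequality to each point of a net of $\mathcal Y\times\mathcal G$ of cardinality $\mathcal N$. With probability at least $1-\delta/10$, for all $t\le T$ and all $(y,f)\in\mathcal Y\times\mathcal G$,
$$\sum_{j\le t}h_j(y)\xi_j(f)\le\lambda\sum_{j\le t}h_j(y)^2\,\mathbb Vf(z_j)+\frac{\log(10\mathcal N/\delta)}\lambda+1.\tag{4}$$
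The last term pays for the passage from the net to the whole set. Both sides are Lipschitz in $(y,f)$, for the Euclidean and supremum norms, with a constant polynomial in $\beta,d,H,T$. An inverse-polynomial mesh therefore suffices.

**From (4) to predictions.** Consider an epoch that starts after $t$ steps, and a triple $z$ with $\varphi(z)\ne0$; the lemma is trivial when $\varphi(z)=0$. Put $y=\Lambda^{-1}\varphi(z)/u(z)$. Then $\|y\|_\Lambda=1$ and $\|y\|_2\le H\sqrt d$. Since $\Lambda$ is block diagonal, $y$ is supported on one block. Moreover,
$$\frac{\langle\varphi(z),\widehat Mf\rangle-Pf(z)}{u(z)}=\sum_{j\le t}\frac{\langle y,\varphi_j\rangle\,\xi_j(f)}{\sigma_j^2}-\frac{\langle y,Mf\rangle}{dH^2}.$$
The last term has magnitude at most $1$. For $j\le t$ we have $|\langle y,\varphi_j\rangle|\le\|\varphi_j\|_{\Lambda^{-1}}\le u_j$, so $h_j(y)=\langle y,\varphi_j\rangle/\sigma_j^2$.

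Suppose that $\mathbb Vf(z_j)\le\tau\sigma_j^2$ for all $j\le t$. Then $\sum_{j\le t}h_j(y)^2\mathbb Vf(z_j)\le\tau\|y\|_\Lambda^2=\tau$. If $y\in\mathcal Y$, applying (4) to $\pm y$ gives
$$|\langle\varphi(z),\widehat Mf\rangle-Pf(z)|\le\Big(\lambda\tau+\frac{\log(10\mathcal N/\delta)}\lambda+2\Big)u(z).\tag{5}$$

**Covering numbers.** A member of $\mathcal Q$ is described by at most $D(d^2+2d)$ real parameters of polynomial size. The middle arguments in (1) are Lipschitz in $(w,N)$ with a polynomial constant. Both $\operatorname{med}$ and $\operatorname{val}$ are 1-Lipschitz in the maximum norm. Passing to $\mathcal F$ doubles the number of parameters and adds the parameter $1/\kappa\in(0,1/\zeta]$.

Consequently, for $\mathcal Y$ the whole ball and $\mathcal G$ equal to $\sqrt H\mathcal F$ or $\mathcal V-V^\star$,
$$\log(10\mathcal N/\delta)\le\iota=O\big(d^3\ell(\ell+\log C)\big).$$
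For $\mathcal G=\{V^\star\}$ and $\mathcal Y$ the vectors in the ball that are supported on one block, the bound is $\iota_0=O(d_0(\ell+\log C))$. The implied constants do not depend on $C$, and we may take $\iota\ge\iota_0\ge1$. For large $C$ we thus have $\beta\ge4\sqrt\iota$ and $\alpha\ge2\sqrt{\iota_0}+6$.

**Three applications.** We use (5) with the following choices.

| $\mathcal G$ | $\tau$ | $\lambda$ | Factor multiplying $u$ |
|---|---|---|---|
| $\sqrt H\mathcal F$ | $1$ | $\sqrt\iota$ | $2\sqrt\iota+2\le\beta$ |
| $\{V^\star\}$ | $1$ | $\sqrt{\iota_0}$ | $2\sqrt{\iota_0}+2$ |
| $\mathcal V-V^\star$ | $\beta^{-2}$ | $\beta^2/2$ | at most $3$ |

In the first row the variance condition always holds, because $\sigma_j^2\ge2H$. This proves (a). In the other two rows it is the hypothesis of (b). Finally, $\hat\theta-\theta=-\Lambda^{-1}\theta/(dH^2)$, so $|\langle\varphi,\hat\theta-\theta\rangle|\le u$. Adding the last three bounds proves (b). The total failure probability, including that of a long episode, is at most $4\delta/10$. ∎

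### A.2 Proof of Lemma 3 (brackets and weights)

We use induction over epochs. The initial bracket $(0,H)$ contains $Q^\star$ and satisfies the lower bounds in (b). Assume the lemma for all earlier epochs.

Every iterate of the current epoch lies between $\underline Q^\circ$ and $\overline Q^\circ$. By (a) for the earlier epochs, its value $V$ lies between $\underline V$ and $\overline V$ of each of those epochs. By (c) for those epochs, Lemma 1(b) applies to $V$. Let $U(V)$ denote the middle argument of $\overline{\mathcal T}$ in (1). Since $0\le r+PV\le H$,
$$r+PV\le U(V)\le r+PV+2\alpha u+Hp.\tag{6}$$

*Part (a).* Let $Q^0=\overline Q^\circ,Q^1,\dots,Q^n=\overline Q$ be the upper iterates, with values $V^i$. If $Q^i\ge Q^\star$, then (6) gives $U(V^i)\ge Q^\star\ge\underline Q^\circ$. Hence
$$Q^{i+1}=\min\{\overline Q^\circ,U(V^i)\}\ge Q^\star.$$
The lower iterates are treated symmetrically.

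*Part (b).* Lemma 2 gives $\|V^{n-1}-\overline V\|_\infty\le\zeta$. By (6),
$$r+P\overline V-\zeta\le U(V^{n-1})\le r+P\overline V+2\alpha u+Hp+\zeta.$$
The induction hypothesis and (a) also give
$$\overline Q^\circ\ge r+P\operatorname{val}\overline Q^\circ-\zeta\ge r+P\overline V-\zeta.$$
Both bounds on $\overline Q=\min\{\overline Q^\circ,U(V^{n-1})\}$ follow. The argument for $\underline Q$ is symmetric.

*Parts (c) and (d).* Adding the two lower bounds in (b) gives $P\Delta\le\Gamma+2\zeta$. If $\underline V\le V\le\overline V$, then $|V-V^\star|\le\Delta\le H$. Using $\beta^2\zeta\le1$,
$$\beta^2\,\mathbb V(V-V^\star)\le\beta^2H\,P\Delta\le\beta^2H\Gamma+2H\le\sigma^2.$$
Next, write
$$\hat v-\mathbb VV^\star=\Big[\langle\varphi,\widehat M(\overline V^2)\rangle-P(\overline V^2)\Big]+\Big[P(\overline V^2)-P(V^{\star2})\Big]-\Big[\overline Q^2-(PV^\star)^2\Big].$$
By Lemma 1(a), the first term has magnitude at most $\beta H^{3/2}u$. The second and third both lie in $[0,2H(\Gamma+1)]$, because $P\Delta\le\Gamma+1$ and $0\le\overline Q-PV^\star\le\Gamma+1$. Hence
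$$|\hat v-\mathbb VV^\star|\le\beta H^{3/2}u+2H(\Gamma+1)\le2H+\beta^2(H\Gamma+H^{3/2}u).$$
Comparing with (3) gives both $\sigma^2\ge\mathbb VV^\star$ and (d). ∎

### A.3 Proof of Lemma 4 (certificates)

By Lemma 3(b) and the choice of $\nu_k$, for all $x$ and $a$,
$$\mathbb E_{b\sim\nu_k(x)}\big[(r+P\overline V)(x,a,b)\big]\le\mathbb E_{b\sim\nu_k(x)}\big[\overline Q(x,a,b)\big]+\zeta\le\overline V(x)+\zeta.$$
Sum this along an episode in which $\nu_k$ faces any strategy $\mu'$. The expected length is at most $H$, so $V^{\mu',\nu_k}\le\overline V+H\zeta$. In the same way, $V^{\mu_k,\nu'}\ge\underline V-H\zeta$ for every $\nu'$. ∎

### A.4 Proof of Lemma 5 (total variance)

Let $\mathbb E_x$ denote the average over the exploring actions at state $x$. The maximizer's strategy guarantees $\overline V(x)$ in the matrix game $\overline Q$, and the minimizer's guarantees $\underline V(x)$ in $\underline Q$. Therefore
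$$\overline V(x)\le\mathbb E_x\overline Q,\qquad \underline V(x)\ge\mathbb E_x\underline Q,\qquad \Delta(x)\le\mathbb E_x\Gamma.\tag{7}$$
Lemma 3(b), together with $\Gamma\le H$ and $\Delta\ge0$, gives $\Gamma\le c+P\Delta$. Hence
$$\mathbb E_k\Gamma(Z_i)\le\mathbb E_kc(Z_i)+\mathbb E_k\Gamma(Z_{i+1}).$$
Since $\mathbb E_k\Gamma(Z_i)\to0$, we get $\mathbb E_k\Gamma(Z_i)\le G_k$ for every $i$. The case $i=1$ and (7) prove the first claim.

By (7), we also have
$$V^\star(x)-\mathbb E_xPV^\star\le\mathbb E_x[\overline Q-Q^\star+r]\le1+\mathbb E_x\Gamma.$$
Jensen's inequality then gives $V^\star(x)^2-\mathbb E_x[(PV^\star)^2]\le2H(1+\mathbb E_x\Gamma)$. Writing $X_i$ for the state of $Z_i$ and shifting the index,
$$
\begin{aligned}
\mathbb E_k\sum_{i\le L}\mathbb VV^\star(Z_i)&=\mathbb E_k\sum_{i\le L}\big[V^\star(X_{i+1})^2-(PV^\star(Z_i))^2\big]\\
&\le H^2+\mathbb E_k\sum_{i\le L}\big[V^\star(X_i)^2-(PV^\star(Z_i))^2\big]\le H^2+2H(H+LG_k).
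\end{aligned}
$$
The other two terms of $s$ contribute at most $4H^2+2\beta^2HLG_k$. ∎

### A.5 Proof of Lemma 6 (bonuses and ascension)

Call an episode *regular* if $\det\Lambda_t\le2\det\Lambda$ at its end. At most $D$ episodes are not regular. They contribute at most $DHL\lesssim\beta^4H^3D$ to $\sum_jc(z_j)$. Let $\sum'$ range over the steps of regular episodes.

Since $u_j\le H\sqrt d$, equation (3) gives $u_j^2/\sigma_j^2\le\sqrt d/\beta^2\le1$. By Lemma 8(a) and (b),
$$\sum\nolimits'\frac{u_j^2}{\sigma_j^2}\le2\sum_j\frac{\|\varphi_j\|^2_{\Lambda_{j-1}^{-1}}}{\sigma_j^2}\le D.$$

For the bonuses, Cauchy–Schwarz and Lemma 3(d) give $\big(\sum'u_j\big)^2\le D\big(W+2\beta^2H^{3/2}\sum'u_j\big)$. Hence
$$\sum\nolimits'u_j\le\sqrt{DW}+2\beta^2H^{3/2}D.$$

For ascension, Lemma 3(d) gives $\sigma_j^2\le5\beta^2H^2\max\{1,u_j\}$. Hence
$$\sum\nolimits'p(z_j)\le\beta^2\sum\nolimits'\frac{u_j^2}{\max\{1,u_j\}}\le5\beta^4H^2D.$$
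The lemma follows from $c\le4\alpha u+2Hp+2\zeta$, $\alpha\le\beta$ and $\zeta T\le1$. ∎

### A.6 Proof of Corollary 2 (finite horizons)

Use the states $(x,h)$ and the features $e_h\otimes\varphi_h$. They have dimension $dH$ and blocks of size $d$. With $\gamma=1-1/H$, give stage $h$ the reward $\gamma^{H-h}r_h$ and the kernel $\gamma P_h$, and end the episode after stage $H$. This game satisfies Assumption 1 in dimension $dH$.

One episode of the new game can be simulated from one original episode by tossing a stopping coin after each stage. Stationary strategies of the new game are Markov strategies of the original one. Every expected payoff is multiplied by $\gamma^{H-1}\ge1/e$. By Theorem 1, the certified bounds on the gaps in the original game sum to $\tilde O(dH^{3/2}\sqrt K+d^7H^{10})$. We return the pair with the smallest one. ∎

## Appendix B. Omitted proofs from Section 5

We prove Theorem 3.

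**Concentration.** The iterates belong to a class $\mathcal V'$ that consists of the constant $R$ and of functions parameterized by $(w,\Lambda^{-1/2},g)$. These are $O(d^2)$ parameters, with polynomial ranges and Lipschitz constants. Let $\mathcal F'$ contain $V/R$ and $(V-V')/\kappa$ for all $V,V'\in\mathcal V'$ and $\kappa\ge\max\{\|V-V'\|_\infty,1/T\}$. This class has a $1/T$-net of log-cardinality $O(d^2(\ell'+\log C))$.

For $f\in\mathcal F'$, the noise $\xi_j(f)$ is conditionally 1-sub-Gaussian, and
$$\|(\widehat M-M)f\|_\Lambda\le\sqrt d+\Big\|\sum_j\varphi_j\xi_j(f)\Big\|_{\Lambda^{-1}}.$$
Replacing $f$ by a nearest point of the net changes the right side by at most $2$. We apply Lemma 8(c) on the net. With probability at least $1-\delta/2$, for every fit and every $f\in\mathcal F'$,
$$|\langle\varphi,\widehat Mf\rangle-Pf|\le\beta'u.$$
We also have $|\langle\varphi,\hat\theta\rangle-r|\le\sqrt d\,u\le\beta'u$. We work on this event.

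**Contraction.** The choice of $p$ gives $(1-p)\beta'u\le p/2$. Therefore
$$(1-p)(1+\beta'u)\le1-\frac p2\le1-\frac1{2\sqrt T}.$$
The proof of Lemma 2, with this factor and with $1/T$ in place of $\zeta$, gives $\|V^{n'}-V^{n'-1}\|_\infty\le1/T$.

**Optimism.** Let $V\in\mathcal V'$. The regression error in $\mathcal UV$ is at most $(1-p)\beta'u(R+1)\le pR$. Also $r-g+PV\in[-R,2R]$. Hence
$$0\le\mathcal UV-(r-g+PV)\le5Rp.\tag{8}$$
Suppose $g\le g^\star$. If $V^i\ge h+1$, then (8) and Assumption 2 give $\operatorname{val}\mathcal UV^i\ge h+1$, and so $V^{i+1}\ge h+1$. Since $V^0=R\ge h+1$, planning returns $V\ge1$ everywhere. The guess is therefore lowered only when $g>g^\star$, and $g\ge g^\star-T^{-1/2}$ holds throughout.

**Regret.** Let $g_t,V_t,Q_t,p_t$ be in force when the action of step $t$ is drawn at state $x_t$. By Step 2 and the previous paragraph, $V_t(x_t)\ge1$. This implies $\operatorname{val}Q_t(x_t)\ge V_t(x_t)$. The players move simultaneously, so the conditional expectation of $Q_t(z_t)$ is at least $V_t(x_t)$.

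By (8) and the contraction step, $Q_t\le r-g_t+PV_t+5Rp_t+1/T$. Thus
$$Y_t=g_t-r(z_t)+V_t(x_t)-V_t(x_{t+1})-5Rp_t(z_t)-1/T$$
has nonpositive conditional mean, and $|Y_t|\le7R$. Set $Y_t=0$ from the first fit at which concentration fails. Azuma's inequality gives $\sum_tY_t\lesssim R\sqrt{T\ell'}$ with probability at least $1-\delta/2$.

The algorithm plans $O(\sqrt T+d\ell')$ times, and each plan solves at most $n'T$ matrix games. This proves the claim about running time. Between plans the value terms telescope, so
$$\sum_t\big(V_t(x_{t+1})-V_t(x_t)\big)\lesssim R(\sqrt T+d\ell').$$
Lemma 8(a) and (b) give $\sum_tu(z_t)^2\le4d\log(1+T)$. Hence $\sum_tp_t(z_t)\lesssim\beta'\sqrt{dT\ell'}\lesssim\ell'\sqrt{d^3T}$. Combining these bounds with $g_t\ge g^\star-T^{-1/2}$ proves the theorem. ∎

## Appendix C. The lower bound

We prove Theorem 2. The instance is a two-state hypercube construction of the kind used for MDPs by Zhou et al. (2021) and Weisz et al. (2022). We include the argument to verify it under our normalization.

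**The instance.** Let $d'=d-2$ and $\eta=36\varepsilon/(d'H^2)$, so that $d'\eta\le1/(2H)$. The minimizer has one action, and $\mathcal A=\{\pm1\}^{d'}$. The initial state $x_0$ has reward $0$, and the absorbing state $x_1$ has reward $1$. Each step ends the episode with probability $1/H$. Otherwise, action $a$ moves from $x_0$ to $x_1$ with probability
$$q(a)=\frac1H+\eta\langle a,v\rangle\in\Big[\frac1{2H},\frac3{2H}\Big],$$
where $v\in\{\pm1\}^{d'}$ is unknown. Take $\theta=\varphi(x_1,a)=(0,0,1)$, $\varphi(x_0,a)=(a/\sqrt{2d'},\,1/\sqrt2,\,0)$ and
$$m(x_1)=\gamma\big(\sqrt{2d'}\,\eta v,\ \sqrt2/H,\ 1\big),\qquad m(x_0)=\gamma\big(-\sqrt{2d'}\,\eta v,\ \sqrt2(1-1/H),\ 0\big).$$
For $\|f\|_\infty\le1$ we have $\|Mf\|_2^2\le8(d'\eta)^2+3\le4\le d$. So Assumption 1 holds.

**The gap.** A stationary strategy with mean transition probability $q$ has value $\gamma H^2q/(1+\gamma Hq)$ at $x_0$. The derivative of this value in $q$ is $\gamma H^2/(1+\gamma Hq)^2\ge H^2/9$. Let $\chi\in[0,1]$ be the mean fraction of coordinates in which an action drawn from the output strategy at $x_0$ differs from $v$. The gap is then at least $(H^2/9)\cdot2\eta d'\chi=8\varepsilon\chi$.

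**Information.** Let $v$ and $v'$ differ in one coordinate. Since $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$, each transition contributes at most $16H\eta^2$ to the relative entropy between the two laws of the run. The expected number of transitions is at most $10^{-6}d^2H^3/\varepsilon^2\le1/(32H\eta^2)$. By the chain rule and Pinsker's inequality, the two laws are within $1/2$ in total variation. The two error probabilities in that coordinate therefore sum to at least $1/2$.

Averaging over coordinates and over $v$ shows that $\mathbb E\chi\ge1/4$ for some $v$. For this $v$, we have $\mathbb P(\chi>1/8)\ge1/7$, and on that event the gap exceeds $\varepsilon$. ∎

## Appendix D. Technical tools

**Lemma 7.** Let $Y_1,\dots,Y_K\in[0,b]$ be adapted, with conditional means $\bar Y_k$. Each of the following holds with probability at least $1-\delta'$:
$$\sum_kY_k\le2\sum_k\bar Y_k+b\log(1/\delta'),\qquad\sum_k\bar Y_k\le2\sum_kY_k+2b\log(1/\delta').$$

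*Proof.* For $y\in[0,1]$, convexity gives $e^y\le1+(e-1)y$ and $e^{-y}\le1-(1-1/e)y$. Hence $\exp\big(\sum_k(Y_k-2\bar Y_k)/b\big)$ and $\exp\big(\sum_k(\bar Y_k/2-Y_k)/b\big)$ have expectation at most $1$. Apply Markov's inequality. ∎

**Lemma 8** (Abbasi-Yadkori et al., 2011, Lemmas 11 and 12 and Theorem 1). Let $A_0\succ0$ and $A_j=A_{j-1}+y_jy_j^\top$.

(a) If $A\succeq A'\succ0$, then $\|y\|^2_{(A')^{-1}}\le\frac{\det A}{\det A'}\|y\|^2_{A^{-1}}$ for every $y$.

(b) $\sum_{j\le t}\min\{1,\|y_j\|^2_{A_{j-1}^{-1}}\}\le2\log(\det A_t/\det A_0)$.

(c) Suppose $y_j$ is predictable and $\xi_j$ is adapted and conditionally 1-sub-Gaussian. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{j\le t}y_j\xi_j\Big\|^2_{A_t^{-1}}\le\log\frac{\det A_t}{\det A_0}+2\log\frac1{\delta'}.$$
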